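# Measurement Lower Bounds for Group Orthogonal Matching Pursuit with Unequal Group Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shao, Wei, Ye and Xing proved that Group Orthogonal Matching Pursuit (GOMP) recovers group $k$-sparse signals under a group restricted isometry property (GRIP) of order proportional to $k\alpha$, where $\alpha$ is the largest group size. We show that no hypothesis which survives small perturbations of a normalized matrix can remove the factor $\alpha$. For $k$ singletons and $k$ groups of size $\alpha$, the least number of rows for which GOMP succeeds on a spectral-norm ball of fixed small radius has order $k\alpha$, even without noise. We also prove a bound for every individual matrix with GRIP constant $\delta_k\le1/3$. On a suitable structure with two group sizes, if a fixed tolerance is allowed in the greedy choice, robust recovery requires $k\alpha^{1/3-o(1)}$ rows, whatever the stopping rule. In both settings a convex decoder needs only $O(k)$ rows.

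**Keywords:** compressed sensing; group orthogonal matching pursuit; group restricted isometry property; robustness; lower bounds

**MSC:** 41A65; 41A25; 94A12

## 1. Introduction

In compressed sensing, a signal $x\in\mathbb R^n$ is to be reconstructed from
$$y=\Phi x+e,$$
where $\Phi\in\mathbb R^{m\times n}$ and $e$ is noise. This article asks how small $m$ can be when $x$ is group sparse, the groups have different sizes, and the decoder is greedy. We begin with the notions of Refs. [1,2].

Let $G_1,\dots,G_g$ be a partition of $\{1,\dots,n\}$ with $\alpha:=\max_i|G_i|\le k$. A signal is *group $k$-sparse* if it is supported on a union of groups of total size at most $k$. The GRIP constant $\delta_k$ is the least $\delta$ such that
$$(1-\delta)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta)\|z\|_2^2$$
for all group $k$-sparse $z$. We call $\Phi$ *normalized* if only $\|\Phi z\|_2^2\le2\|z\|_2^2$ is required for these $z$. Groups of size $\alpha$ are called *large*.

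We write $\Phi[i]$ for the columns in $G_i$, and $\Phi_I$ for the columns in a set $I$ of groups. The projector onto the orthogonal **complement** of the range of $\Phi_I$ is $P_I$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\dagger$ denotes the pseudoinverse.

**Algorithm 1 (GOMP).** Start with $I_0=\emptyset$, $x^0=0$ and $r^0=y$. While $\Phi^*r^l\ne0$:

1. Choose a group $i$ with the largest *score* $\|\Phi[i]^*r^l\|_2$, taking the smallest index in a tie.
2. Put $I_{l+1}=I_l\cup\{i\}$. Let $x^{l+1}$ minimize $\|y-\Phi z\|_2$ over $z$ supported on these groups, and put $r^{l+1}=P_{I_{l+1}}y$.

For conventional sparsity, Zhang [3] showed that $O(k)$ iterations suffice under a restricted isometry condition of order $O(k)$; see also Refs. [4,5]. Shao, Wei, Ye and Xing extended this analysis to groups. The following is a special case of Theorem 2 in Ref. [1].

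**Theorem 1** ([1]). *If $\delta_{31k\alpha}\le1/3$, then for every group $k$-sparse $x$ and every $e$, the output $x^*$ of $30k$ iterations of GOMP satisfies*
$$\|x^*-x\|_2\le\sqrt2\,(1+\sqrt{31})\,\|e\|_2.$$

When $n\ge k\alpha$, this hypothesis forces $m$ to have order at least $k\alpha$. One may hope that a better hypothesis, or a specially designed matrix, avoids this cost.

The earlier negative results known to us do not decide the matter. The counterexamples in Refs. [6,7] concern OMP restricted to $k$ iterations, on particular or random matrices. The lower bound for mixed-norm minimization in Ref. [8] holds for all matrices, but concerns equal group sizes and contains no extra factor $\alpha$. Huang and Zhang [9] observed that the group Lasso favors large groups. The greedy method of Ref. [10] divides each squared score by the cost of the group, and so is a different algorithm.

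Our first result shows that GOMP fails near every normalized matrix with too few rows. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 2.** *Let $2\le\alpha\le k$ and $0<\eta\le1$. Suppose that at least $k$ of the $g$ groups are singletons and at least $k$ are large. Let $x$ be the indicator vector of $k$ singletons. If $\Phi$ is normalized and*
$$m\le c\,\eta^7\,\frac{k\alpha}{\ln(g/k)},\tag{1}$$
*then there is $\Phi'$ with $\|\Phi'-\Phi\|\le\eta$ such that GOMP, applied to $\Phi'$ and $y=\Phi'x$, reaches zero residual within $k/2$ iterations. In particular, every iterate satisfies $\|x^l-x\|_2\ge\|x\|_2/\sqrt2$.*

Here the algorithm is given the true matrix $\Phi'$ and exact data. Together, Theorems 1 and 2 determine the optimal order.

**Corollary 1.** *Let the structure consist of $k$ singletons and $k$ groups of size $\alpha$, where $2\le\alpha\le k$.*

*(i) For $0<\eta\le1/10$, let $m_\eta$ be the least number of rows of a normalized $\Phi$ such that GOMP recovers all group $k$-sparse signals from exact data for every matrix within distance $\eta$ of $\Phi$. Then*
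$$c\,\eta^7k\alpha\le m_\eta\le Ck\alpha.$$

*(ii) For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, for $k\le K\le c_\delta k\alpha$, the condition $\delta_K\le\delta$ does not guarantee exact recovery by GOMP.*

The perturbation cannot be omitted. Section 4 gives a block diagonal matrix with $O(k)$ rows on which GOMP recovers all group $k$-sparse signals from exact data. Our second result concerns the robustness of such special matrices to noise.

It uses the standard weak form of the greedy step, as in Ref. [4]. A *run with tolerance $\theta$* may choose any group whose score is at least $1-\theta$ times the largest score.

**Definition 1.** *GOMP is $(\theta,D)$-robust on $\Phi$ if the following holds for every group $k$-sparse $x$ and every $e$. Every run with tolerance $\theta$ on $\Phi x+e$ has a step $l$ at which all least squares minimizers $x^l$ satisfy $\|x^l-x\|_2\le D\|e\|_2$.*

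The step $l$ may depend on $x$ and $e$, so every stopping rule is covered.

**Theorem 3.** *Let the structure consist of $k$ singletons and $N\ge2$ groups of size $\alpha\ge2$, with $k\ge\alpha^{40}$. Let $0<\theta<1$ and $D\ge1$. If $\delta_k\le1/3$ and GOMP is $(\theta,D)$-robust on $\Phi$, then*
$$m\ge c\,k\min\left\{\frac{\ln N}{\ln^2k},\ \frac{\theta}{D^2}\sqrt{\frac{\alpha}{\ln N}}\right\}.\tag{2}$$
*In particular, for $k=\alpha^{40}$ and $N=\lceil\exp(\alpha^{1/3})\rceil$,*
$$m\ge\frac{c\,\theta}{D^2}\cdot\frac{k\alpha^{1/3}}{\ln^2\alpha}.$$

Both theorems rest on one observation. A large group collects correlation from $\alpha$ columns. It can therefore outscore the true singletons even when it lies almost entirely in the span of the groups already chosen.

Sections 2 and 3 prove Theorems 2 and 3. Section 4 compares GOMP with convex decoders, and Section 5 states what remains open. Appendix A contains two elementary lemmas. Appendix B proves the proposition on which Section 3 relies.

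## 2. Proof of Theorem 2

We first study a run on $\Phi$ with noise. We then absorb the noise into the singleton columns, and alter one large group so that it ends the run.

**Proof of Theorem 2.** Put
$$\varepsilon=\eta/10,\qquad \tau_2=A\sqrt{\ln(g/k)},\qquad \tau_1=4\varepsilon^{-3/2}\tau_2,\qquad \sigma^2=\frac{\varepsilon^2k}{2m}.$$
For $\tau\ge2$, the number of sets of at most $8k/\tau^2$ groups is at most $\exp(k\psi(\tau))$, where
$$\psi(\tau)=8\tau^{-2}\bigl(1+\ln(g\tau^2/(8k))\bigr).$$
Since $g\ge2k$, we can fix the absolute constant $A$ so that $\tau_2>7$, $\psi(\tau_2)\le1/100$ and $\psi(\tau_1)\le\varepsilon^2/100$. For small enough $c$, condition (1) and $\alpha\le k$ give
$$\sigma^2\varepsilon^2\alpha/8\ge\tau_1^2,\qquad \sigma^2k/16\ge(4\tau_2/\varepsilon)^2.\tag{3}$$
Since $m\ge1$, they also make $\varepsilon^2k$ as large as we wish.

*Step 1. Choice of the noise.* Call a large group $b$ *degenerate at $I$* if there is a two-dimensional subspace of $\mathbb R^\alpha$ on which $\|P_I\Phi[b]v\|_2\le\varepsilon\|v\|_2$. If $b$ is not degenerate, then
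$$\|P_I\Phi[b]\|_F^2\ge(\alpha-1)\varepsilon^2\ge\alpha\varepsilon^2/2.$$
Let $p=\lfloor k/\alpha\rfloor$. We claim that some $y=\Phi x+e$ has the following properties.

- **(a)** $\|e\|_2\le\varepsilon\sqrt k$.
- **(b)** If $|I|\le8k/\tau_2^2$ and $\operatorname{rank}P_I>k/4$, then $\|P_Iy\|_2\ge4\tau_2/\varepsilon$.
- **(c)** If $|I|\le8k/\tau_1^2$ and at least $p$ large groups are nondegenerate at $I$, then $\max_i\|\Phi[i]^*P_Iy\|_2>\tau_1$.

Take $e\sim\mathcal N(0,\sigma^2\mathrm{Id})$. By Markov's inequality, (a) fails with probability at most $1/2$. By Lemma A1 and (3), (b) fails with probability at most $\exp(k/100-k/20)$.

For each $I$ in (c), fix a set $S$ of $p$ nondegenerate groups. The matrix $\Phi_S^*P_I$ has squared norm at most $2$, and squared Frobenius norm at least $p\alpha\varepsilon^2/2\ge k\varepsilon^2/4$. By Lemma A1, one of the $p$ squared scores exceeds $\sigma^2\alpha\varepsilon^2/8$, except with probability $\exp(-\varepsilon^2k/40)$. Hence (c) fails with probability at most $\exp(\varepsilon^2k/100-\varepsilon^2k/40)$. The three failure probabilities add up to less than $1$, which proves the claim.

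Run GOMP on $(\Phi,y)$. Let $\mu_l$ be the largest score for the residual $r^l$, and let $u_j$ be the first $l$ with $\mu_l\le\tau_j$. We have
$$\|y\|_2^2\le4k,\qquad \|r^{l+1}\|_2^2\le\|r^l\|_2^2-\mu_l^2/2.$$
Therefore $u_j\le8k/\tau_j^2$, and $u_1\le u_2\le k/4$.

*Step 2. Removal of the noise.* Let $U$ be the set of singletons in the support of $x$ that are not in $I_{u_2}$. Then $|U|\ge3k/4$. For each $i\in U$, replace $\Phi[i]$ by
$$(1-\varepsilon)\Phi[i]+\frac{e+\varepsilon\Phi x_U}{|U|},$$
where $x_U$ is the indicator vector of $U$. The new matrix $\widetilde\Phi$ satisfies $\widetilde\Phi x=y$.

Since $\|e+\varepsilon\Phi x_U\|_2\le(1+\sqrt2)\varepsilon\sqrt k$, we have $\|\widetilde\Phi-\Phi\|\le4.3\varepsilon$. The score of a modified column against $r^l$ is at most $(1-\varepsilon)\mu_l+7\varepsilon$. This is less than $\mu_l$ for $l<u_2$, and at most $\tau_2$ for $l=u_2$. So the first $u_2$ iterations are unchanged.

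Every iteration lowers the rank of the residual projector. If $\operatorname{rank}P_{I_{u_2}}\le k/4$, the run on $\widetilde\Phi$ therefore ends within $k/2$ iterations. Its last residual is zero because $y$ lies in the range of $\widetilde\Phi$, and we take $\Phi'=\widetilde\Phi$. Otherwise (b) gives $\|r^{u_2}\|_2\ge4\tau_2/\varepsilon$, and we continue.

*Step 3. Selection of a degenerate group.* By (c), fewer than $p\le k/2$ large groups are nondegenerate at $I_{u_1}$. Hence some large group $b\notin I_{u_2}$ is degenerate at $I_{u_1}$. Let $V$ be its two-dimensional subspace. For a fixed unit vector $v_0$ and $t\in[3\tau_2,4\tau_2]$, put
$$B=(1-\varepsilon)\Phi[b]+t\,\frac{r^{u_2}v_0^*}{\|r^{u_2}\|_2^2}.$$
The last term has norm at most $\varepsilon$. For $l\le u_2$ we have $\langle r^{u_2},r^l\rangle=\|r^{u_2}\|_2^2$, so
$$B^*r^l=(1-\varepsilon)\Phi[b]^*r^l+tv_0.$$
For $l<u_1$, the norm of this vector is at most $(1-\varepsilon)\mu_l+4\tau_2<\mu_l$. For $l=u_2$, it is at least $2\tau_2$.

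Excluding finitely many $t$, we may assume that $\|B^*r^l\|_2\ne\mu_l$ for all $l\le u_2$. Let $u\in[u_1,u_2]$ be the first index with $\|B^*r^u\|_2>\mu_u$. If block $b$ of $\widetilde\Phi$ is replaced by $B$, then GOMP makes the same first $u$ choices and next chooses $b$. All comparisons between $b$ and the best competing group are strict.

*Step 4. Termination.* Choose a unit vector $v\in V$ orthogonal to $B^*r^u$, and let $w=P_{I_u}Bv$. Then $\|w\|_2\le2\varepsilon$, and
$$\langle w,r^l\rangle=\langle Bv,r^u\rangle=0\qquad(l\le u).$$
Define $\Phi'$ by replacing block $b$ of $\widetilde\Phi$ with
$$B+(\zeta r^u-w)v^*,\qquad \zeta>0.$$
For small $\zeta$, the first $u+1$ choices are those of Step 3. We may also assume that $\|\zeta r^u\|_2\le\varepsilon$.

Since $P_{I_u}\Phi'[b]v=\zeta r^u$, the residual is zero after $u+1\le k/2$ iterations. Finally, $\Phi'x=y$ and
$$\|\Phi'-\Phi\|\le(4.3+\sqrt2+1+3)\varepsilon<\eta.$$
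At least $k/2$ of the true singletons are never chosen, which gives the error bound. □

We recall a standard consequence of Gaussian singular value estimates and the union bound [11, Chapter 9].

**(G)** Given $Z$ sets of at most $K$ columns each, there is a matrix with $O(\xi^{-2}(K+\ln Z))$ rows whose singular values on each set lie in $[1-\xi,1+\xi]$.

**Proof of Corollary 1.** Theorem 2 gives the lower bound in (i). For the upper bound, apply (G) with $K=31k\alpha$, $Z\le2^{2k}$ and $\xi=1/20$. Every matrix within distance $1/10$ of the resulting one has $\delta_{31k\alpha}\le1/3$, so Theorem 1 applies.

For (ii), apply (G) with $\xi=\delta/6$, and then Theorem 2 with $\eta=\delta/6$. The resulting $\Phi'$ has $\delta_K\le\delta$. □

## 3. Proof of Theorem 3

Suppose that (2) fails, and put $R=m/k$. The singleton columns are linearly independent, so $R\ge1$. Moreover,
$$\ln N>c^{-1}R\ln^2k,\qquad \alpha>(c\theta)^{-2}D^4R^2\ln N.\tag{4}$$
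Set
$$s=\lfloor k/(2\alpha)\rfloor,\qquad M=\lfloor m/\alpha\rfloor,\qquad q=\lceil15\ln k\rceil,\qquad L=\lceil12R\rceil.$$
If $c$ is small enough, then (4) makes $\alpha$ larger than any prescribed constant, and
$$q,\,L,\,D^2R\le\alpha/4,\qquad k\le3\alpha s,\qquad M\le3Rs,\qquad M+2\le k,\qquad k^{4qL}\le N.\tag{5}$$

Let $\Phi_0$ consist of $k_0=\lfloor k/2\rfloor$ singleton columns. In this section and Appendix B, put
$$\sigma^2=\frac{40D^2m}{k_0},\quad \Sigma=\mathrm{Id}+\sigma^2\Phi_0\Phi_0^*,\quad \Lambda=250D^2R,\quad \nu=\Lambda\ln N,\quad \tau=\frac{144\nu}{\theta^2}.$$
Then $\mathrm{Id}\preceq\Sigma\preceq\Lambda\,\mathrm{Id}$. For centered data with covariance $\Sigma$, the mean squared score of group $j$ is
$$F_j(I)=\operatorname{tr}\bigl(\Phi[j]^*P_I\Sigma P_I\Phi[j]\bigr).$$

**Definition 2.** *A sequence of distinct large groups, of length between $s$ and $M+1$, is admissible if every term $h$ after the first $s$ satisfies*
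$$F_h(I)\ge\max\Bigl\{\tau,\ \max_{j\text{ large}}F_j(I)\Bigr\}-3\nu,$$
*where $I$ is the set of terms preceding $h$.*

The main work lies in the next statement, which is proved in Appendix B.

**Proposition 1.** *Under $\delta_k\le1/3$, $k\ge\alpha^{40}$ and (4), there is an admissible sequence whose set of terms $I$ has one of two properties. Either $\Phi_I$ is not injective, or the singular values $\gamma_1\ge\gamma_2\ge\cdots$ of $\Phi_I^\dagger$ satisfy*
$$\sum_{i\ge q}\gamma_i^2>40D^2m.\tag{6}$$

**Proof of Theorem 3.** Fix this sequence, and let $a_1,\dots,a_s$ be its first terms. Draw independently $e\sim\mathcal N(0,\mathrm{Id})$ and $x_0\sim\mathcal N(0,\sigma^2\mathrm{Id})$, the latter on the $k_0$ singletons. Put $y_0=\Phi_0x_0+e$ and
$$x=x_0+\sum_{i=1}^s\lambda_iv_i,$$
where $v_i$ is a unit vector on group $a_i$. This signal is group $k$-sparse.

We choose $\lambda_s,\lambda_{s-1},\dots,\lambda_1$ in turn so that the run starts with $a_1,\dots,a_s$. Suppose that $a_1,\dots,a_{i-1}$ have been projected out. The joint Gram matrix of $a_i$ and any other unselected group is then a Schur complement with spectrum in $[2/3,4/3]$. Up to terms independent of $\lambda_1,\dots,\lambda_i$, the score of $a_i$ is at least $2\lambda_i/3$, and all other scores are at most $\lambda_i/3$. So a large enough $\lambda_i$ works.

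For each prefix $J$ of length at least $s$, the residual is $P_Jy_0$. Each score is a $\sqrt{2\Lambda}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and the variance bound $2\Lambda$ give
$$\Bigl|\,\|\Phi[j]^*P_Jy_0\|_2-\sqrt{F_j(J)}\,\Bigr|\le5\sqrt\nu\tag{7}$$
except with probability $2N^{-3}$. Thus (7) holds for all groups and all these prefixes with probability at least $0.9$.

Singletons satisfy $F_j(J)\le2\Lambda\le\tau$. Let $H$ be the maximum in Definition 2. By (7), all scores are at most $\sqrt H+5\sqrt\nu$, while the next term of the sequence has score at least $\sqrt H-7\sqrt\nu$. The ratio is at least $1-12\sqrt{\nu/\tau}=1-\theta$. Hence the sequence begins a run with tolerance $\theta$. Continue this run by Algorithm 1.

With probability at least $0.8$, Markov's inequality and Lemma A1 give
$$\|e\|_2^2\le10m,\qquad \|x_0\|_2^2>10D^2m.\tag{8}$$
In that case all iterates up to step $|I|$ have error greater than $D\|e\|_2$, since they contain no singleton. At a step with a noninjective selected matrix, the minimizers form an unbounded set, so that step fails Definition 1 as well.

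It remains to consider selected sets $J\supseteq I$ with $\Phi_J$ injective. There are at most $m+1$ of them, and if there is one then (6) holds. The error at such a step is
$$\Phi_I^\dagger e+w_J,\qquad w_J=\Phi_J^\dagger(\Phi_0x_0+P_Ie)-x_0,$$
where vectors are extended by zero. The sets $J$ and the vectors $w_J$ depend only on $(x_0,P_Ie)$. They are therefore independent of $\Phi_I^\dagger e$.

Multiply $\Phi_I^\dagger$ on the left by the contraction that replaces each $\gamma_i$ by $\min\{\gamma_i,\gamma_q\}$. The product has norm $\gamma_q$. Its squared Frobenius norm is at least $q\gamma_q^2$ and exceeds $40D^2m$. By Lemma A1, all the squared errors exceed $10D^2m$, except with probability $(m+1)\exp(-q/5)\le0.1$.

With positive probability, this event, (7) and (8) all hold. The resulting run contradicts $(\theta,D)$-robustness. □

## 4. Comparison with Convex Decoders

Consider $k$ singletons and $N$ large groups, where $\ln N\le\alpha$. The number of unions of groups of total size at most $31k$ is $\exp(O(k))$. By (G), $O(k)$ rows give any fixed small value of $\delta_{31k}$.

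**Group Lasso.** By Corollary 5.1 of Ref. [9], the group Lasso with weights $\sqrt{|G_i|}$ is robust when $\delta_{6k}\le1/20$. With $O(k)$ rows, this condition can be met on a whole ball of constant radius. Thus the costs in Theorems 2 and 3 are due to the decoder.

**Basis Pursuit.** Take $N=k$, as in Corollary 1. Basis Pursuit is robust when the conventional isometry constant of order $2k$ is below $\sqrt2-1$ [12]. By (G), $O(k\ln\alpha)$ rows achieve this on a ball of constant radius, although the groups are ignored. GOMP needs order $k\alpha$ rows for the same guarantee.

**A special matrix.** Let $\Phi=\operatorname{diag}(\mathrm{Id}_k,\Psi)$, where $\Psi$ acts on the large groups, has $O(k)$ rows, and satisfies $\delta_{31k}\le1/3$. A run on $\Phi$ interleaves runs on the two blocks. Corollary A2 of Ref. [1] states that a signal on $p$ groups is recovered in $30p$ iterations if $2\delta_{31p\alpha}+\delta_{p\alpha}\le1$. Hence GOMP on $\Phi$ recovers every group $k$-sparse signal from exact data.

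For $N=k$, Theorem 2 shows that a perturbation of norm $O(\alpha^{-1/7})$ destroys this property. For the particular parameters of Theorem 3 and large $\alpha$, the unperturbed matrix is not $(\theta,D)$-robust for fixed $\theta$ and $D$.

## 5. Conclusions

The order $k\alpha$ in Theorem 1 is optimal as an order of the GRIP. It is also optimal as a number of measurements, among all hypotheses on normalized matrices that tolerate a perturbation of fixed size. With a fixed tolerance in the greedy step, no matrix with $\delta_k\le1/3$ avoids a polynomial loss in $\alpha$ on the structure of Theorem 3.

Two questions remain open. We do not know whether the exponent $1/3$ can be raised to $1$. We have also not proved a polynomial bound for the exact rule, $\theta=0$, on an individual unperturbed matrix.

## Appendix A

**Lemma A1.** *Let $\xi$ be a standard Gaussian vector and let $\|X\|^2\le\lambda$. For every fixed vector $w$,*
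$$\mathbb P\bigl(\|X\xi+w\|_2^2\le\|X\|_F^2/4\bigr)\le\exp\bigl(-\|X\|_F^2/(5\lambda)\bigr).$$

**Proof.** Let $t_i$ be the singular values of $X$. Gaussian integration gives
$$\mathbb E\exp\Bigl(-\frac{\|X\xi+w\|_2^2}{2\lambda}\Bigr)\le\prod_i(1+t_i^2/\lambda)^{-1/2}\le\exp\Bigl(-\frac{\ln2}{2\lambda}\|X\|_F^2\Bigr).$$
Apply Markov's inequality, and note that $(\ln2)/2-1/8>1/5$. □

**Lemma A2.** *Let $\Phi$ be normalized and $s\alpha\le k$. For any matrix $X$ with $m$ rows, fewer than $s$ large groups $j$ satisfy $\|X^*\Phi[j]\|_F^2>2\|X\|_F^2/s$.*

**Proof.** For any set $S$ of $s$ large groups, the sum of these quantities is $\|X^*\Phi_S\|_F^2\le2\|X\|_F^2$. □

## Appendix B

We build the sequence at random and show that it depends only weakly on any single initial group. The selection rule is the exponential mechanism of Ref. [13]. Summing second-order divergences over the steps is the composition idea of Ref. [14].

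**Proof of Proposition 1.** All groups in this proof are large. Suppose, to the contrary, that every admissible sequence has $\Phi_I$ injective and violates (6). Then
$$\Phi_I^\dagger=X_1+X_2,\qquad \operatorname{rank}X_1<q,\qquad \|X_2\|_F^2\le40D^2m\le120D^2R\alpha s.\tag{A1}$$

*Step 1. A random sequence.* Choose distinct groups $a_1,\dots,a_s$ uniformly at random. Given the current set $I$, either append a group $j\notin I$ or stop, with probabilities proportional to
$$\pi_j(I)=\exp(F_j(I)/\Lambda)\qquad\text{and}\qquad\exp(\tau/\Lambda),$$
respectively. Halt also if $|I|=M+1$. Call this law $\mathbb P$.

Call a choice *typical* if its weight is at least $N^{-3}$ times the largest weight. All choices are typical with probability at least $1-(M+2)(N+1)N^{-3}\ge0.99$. In that case the sequence is admissible, and injectivity gives $|I|\le M$.

*Step 2. Clusters.* Put
$$\beta=\alpha^{-3},\qquad \kappa_0^2=4qL\alpha/s,\qquad \omega=\sqrt L\,\kappa_0/\beta,\qquad \kappa=6\omega.$$
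Call groups $j,j'$ *adjacent at $J$* if
$$\|\Phi[j]^*P_J\Phi[j']\|_F>\kappa\qquad\text{or}\qquad\|\Phi[j]^*P_J\Sigma P_J\Phi[j']\|_F>\Lambda\kappa.$$
This relation is symmetric. Since $\kappa^2\ge4\alpha/s$, Lemma A2 shows that each group has fewer than $2s$ neighbors at a given $J$.

For each $i\le s$, define a cluster $C_i$, initially $\{a_i\}$. A group appended to $I$ joins $C_i$ if it is adjacent at $I\setminus C_i$ to a member of $C_i$. The cluster is *frozen*, and never changes again, as soon as one of the following occurs:

- $|C_i|=L$;
- the least singular value of $P_{I\setminus C_i}\Phi_{C_i}$ is less than $\beta$;
- the process ends.

Suppose that $C_1$ is not frozen, and write $J=I\setminus C_1$. Let $j\notin I$ be adjacent at $J$ to no member of $C_1$, and put $X=P_J\Phi[j]$. The operator $\Pi=P_J-P_I$ projects onto the range of $P_J\Phi_{C_1}$. Hence
$$\|\Pi X\|_F\le\sqrt L\,\kappa/\beta,\qquad \|\Pi\Sigma X\|_F\le\Lambda\sqrt L\,\kappa/\beta.$$
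Since
$$F_j(J)-F_j(I)=2\operatorname{tr}(X^*\Pi\Sigma X)-\operatorname{tr}(X^*\Pi\Sigma\Pi X),$$
we obtain
$$\Bigl|\ln\frac{\pi_j(I)}{\pi_j(J)}\Bigr|\le\iota:=\frac{3L\kappa^2}{\beta^2}\le\frac{432\,\alpha^{17}}s.\tag{A2}$$

*Step 3. Removing the influence of one cluster.* Consider the process until $C_1$ is frozen. Let $\mathbb P'$ be the law obtained by replacing $\pi_j(I)$ with $\pi_j(J)$ for every $j\notin I$ that is not adjacent to $C_1$.

By (A2) and Hoeffding's lemma, the relative entropy between the two transition laws is at most $\iota^2/2$. The chain rule and Pinsker's inequality bound the total variation distance by $\iota\sqrt{M+1}/2$. Since $M+1\le\alpha s$ and $s\ge\alpha^{39}/3$, this is at most $0.01$.

Define a third law $\mathbb Q$, again until $C_1$ is frozen, by offering the following moves:

- a group $j\notin I$ adjacent at $J$ to $C_1$ is added to $C_1$, with weight $\pi_j(I)$;
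- any group $j\notin J$ is added to $J$, with weight $\pi_j(J)$;
- the process stops, with weight $\exp(\tau/\Lambda)$.

A move of the second kind is a *collision* if $j$ belongs to $C_1$ or is adjacent to it. Deleting the collisions from this list gives the transition law of $\mathbb P'$. So every path without collisions is at least as likely under $\mathbb P'$ as under $\mathbb Q$.

After a collision or the freezing of $C_1$, let $J$ continue alone until it stops or has $M+1$ elements. Under $\mathbb Q$, the successive sets $J_0\subset J_1\subset\cdots$ then follow exactly the rule of Step 1, started from $\{a_2,\dots,a_s\}$. Given this whole chain, $a_1$ is uniform on the other $N-s+1$ groups.

*Step 4. The cluster avoids the chain.* For each $u$ and each $K\subseteq J_u$ with $|K|\le qL$, let $W_{u,K}$ be the sum of the ranges of
$$P_{J_u\setminus K}\Phi_K\qquad\text{and}\qquad P_{J_u\setminus K}\Sigma P_{J_u\setminus K}\Phi_K.$$
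Its dimension is at most $2qL\alpha$. Call a group $j$ *exceptional* if it occurs in the chain, or if the projection of $\Phi[j]$ onto some $W_{u,K}$ has Frobenius norm greater than $\kappa_0$. By Lemma A2 and (5), there are at most $2k^{qL+2}$ exceptional groups.

Join two groups by an edge if they are adjacent at some $J_u$. This graph has degree less than $k^2$. So at most
$$2k^{qL+2L+2}\le\sqrt N$$
groups lie within distance $L$ of an exceptional group.

Consequently, with $\mathbb Q$-probability at least $0.98$, the group $a_1$ is not among them and all choices of the chain are typical. On this event no collision occurs, and no member of $C_1$ is exceptional. We draw three consequences.

First, $C_1$ is disjoint from every other cluster. Otherwise, let $h$ be the first group to join both $C_1$ and some $C_i$ with $i\ne1$. Just before this happens, $K=C_i$ is contained in $J=J_u$. Write
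$$P=P_{J\setminus K},\qquad P_{I\setminus K}=P-\Pi',$$
where $\Pi'$ projects onto the range of $P\Phi_{C_1}$. The least singular value of $P\Phi_{C_1}$ is at least $\beta$. Since neither $h$ nor any member of $C_1$ is exceptional, every matrix $Y$ with columns in $W_{u,K}$ satisfies
$$\|\Pi'Y\|_F\le\omega\|Y\|,\qquad \|\Phi[h]^*(P-\Pi')Y\|_F\le(1+\sqrt2)\,\omega\|Y\|.$$
For $j\in K$, apply these bounds to $Y=P\Phi[j]$ and $Y=P\Sigma P\Phi[j]$. They give
$$\|\Phi[h]^*P_{I\setminus K}\Phi[j]\|_F\le(2+\sqrt2)\,\omega<\kappa,$$
$$\|\Phi[h]^*P_{I\setminus K}\Sigma P_{I\setminus K}\Phi[j]\|_F\le(4+\sqrt2)\Lambda\omega<\Lambda\kappa.$$
Thus $h$ cannot join $C_i$, a contradiction.

Second, suppose that $C_1$ is frozen because $\|P_J\Phi_{C_1}v\|_2<\beta$ for a unit vector $v$. For $K\subseteq J=J_u$ with $|K|\le qL$, the range of the projector $P_{J\setminus K}-P_J$ lies in $W_{u,K}$. Hence
$$\|P_{J\setminus K}\Phi_{C_1}v\|_2\le\beta+\sqrt L\,\kappa_0\le2\beta.$$

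Third, suppose that $C_1$ is frozen by a stop. Since that choice is typical,
$$\|P_J\Phi[a_1]\|_F^2\le F_{a_1}(J)\le\tau+3\nu\le2\tau.$$

*Step 5. Return to the original process.* The three consequences concern only the path up to the freezing of $C_1$. By Step 3, they hold with $\mathbb P$-probability at least $0.97$. Projected norms can only decrease when more groups are selected.

Let $I$ now denote the final set. By Step 1 and symmetry, the following holds for each $i$ with probability at least $0.96$. The sequence is admissible, $C_i$ is disjoint from all other clusters, and one of three alternatives occurs:

1. $|C_i|=L$.
2. There is a unit vector $v_i$ on $C_i$ with $\|P_{I\setminus(C_i\cup K)}\Phi v_i\|_2\le2\beta$ whenever $|K|\le qL$.
3. $\|P_{I\setminus\{a_i\}}\Phi[a_i]\|_F^2\le2\tau$.

Fix an admissible sequence for which at least $3s/4$ indices have this property. At most $M/L\le s/4$ of them satisfy the first alternative. So at least $s/4$ satisfy the second, or at least $s/4$ satisfy the third.

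We use the fact that, for $K\subseteq I$, the rows of $\Phi_I^\dagger$ belonging to $K$ form the matrix $(P_{I\setminus K}\Phi_K)^\dagger$.

Suppose that at least $s/4$ indices satisfy the second alternative. Choose $q$ of their clusters whose rows in $X_2$ have total squared norm at most $4q\|X_2\|_F^2/s$, and let $K$ be their union. The corresponding vectors $v_i$ are orthonormal. On their span, $P_{I\setminus K}\Phi_K$ has norm at most $2\beta\sqrt q$. Its pseudoinverse therefore has $q$ singular values of size at least $1/(2\beta\sqrt q)$. Since $\operatorname{rank}X_1<q$, (A1) yields
$$\frac{\alpha^6}{4q}\le480\,qD^2R\alpha.$$
For large $\alpha$, this contradicts (5).

Suppose instead that at least $s/4$ indices satisfy the third alternative. For each of them, at least $\alpha/2$ squared singular values of $P_{I\setminus\{a_i\}}\Phi[a_i]$ are at most $4\tau/\alpha$. Since $\operatorname{rank}X_1<\alpha/4$, the rows of $X_2$ belonging to $a_i$ have squared norm at least $\alpha^2/(16\tau)$. Summing over these indices and using (A1), we get
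$$\alpha\le7680\,D^2R\,\tau\le C\,\theta^{-2}D^4R^2\ln N.$$
This contradicts (4) when $c$ is small, and the proposition follows. □

## References

1. Shao, C.; Wei, X.; Ye, P.; Xing, S. Efficiency of orthogonal matching pursuit for group sparse recovery. *Axioms* **2023**, *12*, 389.
2. Ahsen, M.E.; Vidyasagar, M. Error bounds for compressed sensing algorithms with group sparsity: A unified approach. *Appl. Comput. Harmon. Anal.* **2017**; arXiv:1512.08673.
3. Zhang, T. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inf. Theory* **2011**, *57*, 6215–6221.
4. Cohen, A.; Dahmen, W.; DeVore, R. Orthogonal matching pursuit under the restricted isometry property. *Constr. Approx.* **2017**, *45*, 113–127.
5. Wang, J.; Shim, B. Exact recovery of sparse signals using orthogonal matching pursuit: How many iterations do we need? arXiv:1211.4293.
6. Mo, Q.; Shen, Y. A remark on the restricted isometry property in orthogonal matching pursuit. *IEEE Trans. Inf. Theory* **2012**, *58*, 3654–3656.
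7. Rauhut, H. On the impossibility of uniform sparse reconstruction using greedy methods. *Sampl. Theory Signal Image Process.* **2008**, *7*, 197–215.
8. Ayaz, U.; Dirksen, S.; Rauhut, H. Uniform recovery of fusion frame structured sparse signals. arXiv:1407.7680.
9. Huang, J.; Zhang, T. The benefit of group sparsity. *Ann. Statist.* **2010**, *38*, 1978–2004; arXiv:0901.2962.
10. Huang, J.; Zhang, T.; Metaxas, D. Learning with structured sparsity. arXiv:0903.3002.
11. Foucart, S.; Rauhut, H. *A Mathematical Introduction to Compressive Sensing*; Birkhäuser: New York, NY, USA, 2013.
12. Candès, E.J. The restricted isometry property and its implications for compressed sensing. *C. R. Math.* **2008**, *346*, 589–592.
13. McSherry, F.; Talwar, K. Mechanism design via differential privacy. In *Proceedings of FOCS*, 2007; pp. 94–103.
14. Dwork, C.; Rothblum, G.N.; Vadhan, S. Boosting and differential privacy. In *Proceedings of FOCS*, 2010; pp. 51–60.
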